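# Last-Step-Decides: A Short Proof of the Shortcut Path Theorem for Conditional Diffusion Models

Claude

*Autonomous unpublished manuscript*

$$
\begin{array}{rcccccccl}
\text{estimate } \hat x &\to& x_{N'} &\to\cdots\to& x_1 &\mapsto& u &\to& A(u+g_1z_1)+c_1\\
\text{clean image } x^* &\to& \tilde x_{N'} &\to\cdots\to& \tilde x_1 &\mapsto& u &\to& A(u+g_1\tilde z_1)+c_1
\end{array}
$$

**Figure 1.** The proof for the stochastic samplers. Under the score assumption of the theorem, the last drift step sends both paths to the same point $u$. Only the last noise draw separates the outputs.

## Abstract

A conditional diffusion sampler can be shortened by starting it from a noised estimate of the unknown image. Chung, Sim and Ye support this strategy with their shortcut path theorem, which they derive from stochastic contraction theory and a separate analysis of each noise schedule. We give a proof of a few lines that needs neither. Under their assumption on the score, the last drift step of DDPM and of SMLD is a constant map, so the final error can be computed exactly from that step alone. For DDIM, the steps telescope. This yields their contraction bound with the same constants, and their shortcut path theorem under a subset of the conditions used in its original proof. For DDPM and SMLD it also gives a necessary and sufficient condition for a shortcut to exist.

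## 1. Introduction

Diffusion models [3, 12, 13] generate an image by removing noise in many small steps. Interleaving these steps with a data consistency map turns a pretrained model into a solver for inverse problems, but each step costs a network evaluation.

The Come-Closer-Diffuse-Faster (CCDF) method of Chung, Sim and Ye [1] skips most of the steps. It noises an initial estimate up to an index $N'<N$ and runs the sampler from there. The main theoretical result of [1], the *shortcut path theorem*, says that such a run can bring the error below a prescribed fraction of its initial value.

The original proof follows the error along the whole path. It computes Jacobians, applies Pham's stochastic contraction theorem [8], and extends that theorem to include data consistency. It then balances a decaying initial error against accumulated noise. For the stochastic samplers, this balance needs both upper and lower bounds on $N'$, and estimates specific to linear or geometric schedules.

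We look instead at the end of the path (Fig. 1). For DDPM and SMLD, the last drift step is the denoiser, and the score assumed in [1] makes the denoiser constant. No earlier error survives, so there is nothing to sum or to balance. For DDIM, there is no noise to accumulate. Supplementary Sections A–C contain the complete proofs. Their only probabilistic input is the second moment of a Gaussian vector.

## 2. Background

### 2.1 Score-based Diffusion Models

At noise level $i\in\{1,\dots,N\}$, where $N\ge2$, the forward process sends an image $u\in\mathbb R^n$ to $\mathcal N(a_iu,b_i^2I)$. Both theorems of [1] rest on the hypothesis, stated in its Lemma A.1 and discussed in its Section F, that the network equals the score of this kernel:

$$
s_\theta(x,i)=-\frac{x-a_iu}{b_i^2}. \tag{1}
$$

We make the same assumption. The point $u$ is arbitrary. Our proofs also allow it to depend on $i$, so it would be enough to assume $\partial s_\theta/\partial x=-I/b_i^2$.

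### 2.2 Discrete Samplers

A reverse step has the form $x\mapsto f(x,i)+g_iz$, with $z\sim\mathcal N(0,I)$. Table 1 lists the three samplers analyzed in [1].

| | $a_i$ | $b_i^2$ | $f(x,i)$ | $g_i^2$ |
|---|---|---|---|---|
| DDPM [3] | $\sqrt{\bar\alpha_i}$ | $1-\bar\alpha_i$ | $\big(x+\beta_is_\theta(x,i)\big)/\sqrt{\alpha_i}$ | $\beta_i$ |
| SMLD [12, 13] | $1$ | $\sigma_i^2-\sigma_0^2$ | $x+(\sigma_i^2-\sigma_{i-1}^2)s_\theta(x,i)$ | $\sigma_i^2-\sigma_{i-1}^2$ |
| DDIM [11] | $1$ | $\sigma_i^2$ | $x+\sigma_i(\sigma_i-\sigma_{i-1})s_\theta(x,i)$ | $0$ |

**Table 1.** Forward coefficients and reverse steps.

Here $0<\beta_1\le\dots\le\beta_N<1$ and $\alpha_i=1-\beta_i$. As in the proofs of [1], $\bar\alpha_i=\alpha_1\cdots\alpha_i$. The noise levels satisfy $0\le\sigma_0<\dots<\sigma_N$.

Again following those proofs, DDIM is written in the rescaled variable $x_i/\sqrt{\bar\alpha_i}$, with $\sigma_i^2=(1-\bar\alpha_i)/\bar\alpha_i$. The standard choice $\bar\alpha_0=1$ gives $\sigma_0=0$. Section C.3 of [1] also allows $\sigma_0>0$, and so do we.

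## 3. Main Contribution

### 3.1 CCDF and Its Error

Let $x^*$ be the clean image, let $\hat x$ be an estimate of it, and put $\varepsilon_0=\|\hat x-x^*\|^2>0$. Given $1\le N'\le N$, CCDF computes

$$
x_{N'}=a_{N'}\hat x+b_{N'}z,\qquad
x_{i-1}=A\big(f(x_i,i)+g_iz_i\big)+c_i\quad(i=N',\dots,1). \tag{2}
$$

The vectors $z,z_i$ are independent standard Gaussians. The matrix $A$ and the offsets $c_i$ enforce data consistency. The matrix is non-expansive, so

$$
\tau:=\operatorname{Tr}(A^TA)/n\le1.
$$

The reference path $\tilde x_i$ is obtained by running (2) from $x^*$, with the same $f,A,c_i$ and independent noise $\tilde z,\tilde z_i$. Writing $d_i=x_i-\tilde x_i$, the errors studied in [1] are

$$
\bar\varepsilon_{N'}=\mathbb E\|d_{N'}\|^2,\qquad
\bar\varepsilon_{0,r}=\mathbb E\|d_0\|^2.
$$

For SMLD, [1] scales the initial noise by $\sigma_{N'}$ rather than $b_{N'}$. The results and proofs below apply to either choice.

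### 3.2 The Last-Step Principle

We assume (1) throughout this subsection. Both theorems follow from one lemma.

**Lemma 1.** *For every $N'\ge1$,*

$$
\bar\varepsilon_{0,r}=2n\tau g_1^2\qquad\text{(DDPM, SMLD)}, \tag{3}
$$

$$
\bar\varepsilon_{0,r}\le\frac{\sigma_0^2}{\sigma_{N'}^2}\,\bar\varepsilon_{N'}
=\sigma_0^2\Big(\frac{\varepsilon_0}{\sigma_{N'}^2}+2n\Big)\qquad\text{(DDIM)}. \tag{4}
$$

*Equality holds in (4) when $A=I$.*

The first consequence is the contraction bound. Our proof of the shortcut path theorem does not depend on it.

**Theorem 1** ([1, Theorem 1]). *For every $N'\ge1$,*

$$
\bar\varepsilon_{0,r}\le\frac{2C\tau}{1-\lambda^2}+\lambda^{2N'}\bar\varepsilon_{N'}, \tag{5}
$$

*where, with maxima taken over $1\le i\le N'$,*

$$
(\lambda,C)=
\begin{cases}
\Big(\max\sqrt{\alpha_i}\,\dfrac{1-\bar\alpha_{i-1}}{1-\bar\alpha_i},\ \ n(1-\alpha_N)\Big)&\text{(DDPM)}\\[2mm]
\Big(\max\dfrac{\sigma_{i-1}^2-\sigma_0^2}{\sigma_i^2-\sigma_0^2},\ \ n\max(\sigma_i^2-\sigma_{i-1}^2)\Big)&\text{(SMLD)}\\[2mm]
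\Big(\max\dfrac{\sigma_{i-1}}{\sigma_i},\ \ 0\Big)&\text{(DDIM)}.
\end{cases}
$$

In [1], the schedule conditions for the shortcut path theorem appear in its proof (Section C) and not in its statement. Some condition is necessary, as Section 4 shows, so we state them explicitly. Fix $0<\mu\le1$. Call $k\in\{1,\dots,N-1\}$ *admissible* if

$$
\begin{cases}
4n\tau k\beta_k\le\mu\varepsilon_0&\text{(DDPM)}\\
4n\sigma_k^2\le\mu\varepsilon_0&\text{(SMLD)}\\
4n\sigma_0^2\le\mu\varepsilon_0\ \text{ and }\ \varepsilon_0\le2n\sigma_k^2&\text{(DDIM)}.
\end{cases} \tag{6}
$$

The original proof takes an index that satisfies (6) and also

$$
\begin{cases}
(\beta_i)\text{ linear},\quad \varepsilon_0\le n,\quad k\beta_k\ge2\log\dfrac{4n}{\mu\varepsilon_0}&\text{(DDPM)}\\[2mm]
(\sigma_i)\text{ geometric},\quad \sigma_k^2\ge2\sigma_1^2/\sqrt\mu&\text{(SMLD)}.
\end{cases} \tag{7}
$$

We do not need (7). For SMLD, the standing hypothesis $\sigma_1^2<\mu^{3/2}\varepsilon_0/(8n)$ of [1] already makes $k=1$ admissible.

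To show that a better estimate gives a shorter path, [1] tracks the endpoint of (6) that moves with $\varepsilon_0$. We denote it by $K(\varepsilon_0)$. It is the largest admissible index for DDPM and SMLD, and the smallest for DDIM.

**Theorem 2** (Shortcut path; cf. [1, Theorem 2]). *Let $0<\mu\le1$.*

1. *Every admissible $N'$ satisfies $\bar\varepsilon_{0,r}\le\mu\varepsilon_0$. Hence, if an admissible index exists, there is a minimum $N'<N$ that achieves this bound.*
2. *On the range of $\varepsilon_0$ where it is defined, $K(\varepsilon_0)$ can only decrease or stay fixed as $\varepsilon_0$ decreases.*
3. *For DDPM, SMLD, and DDIM with $\sigma_0=0$, the bound is achievable if and only if $2n\tau g_1^2\le\mu\varepsilon_0$. Every $N'\ge1$ then achieves it. In particular, the minimum is $1$, so it too never increases as $\varepsilon_0$ decreases within this range.*

Parts 1 and 2 are the conclusions reached in Section C of [1], under fewer hypotheses. Part 3 sharpens them.

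## 4. Examples

**A schedule condition is necessary.** Take DDPM with $A=I$ and $\varepsilon_0=n\beta_1$. By (3), the final error is $2\varepsilon_0$ for every $N'\ge1$. The shortcut statement is therefore false if it is read without any condition on the schedule.

**Dropping (7) matters.** For DDPM, put $t=\mu\varepsilon_0/(4n)$. Together, (6) and (7) force $t\le1/4$ and

$$
\tau\le\frac{t}{2\log(1/t)}\le\frac1{8\log4}<0.091.
$$

In inpainting, $\tau$ is the fraction of missing pixels. The smallest mask in [1] removes a $96\times96$ box from a $256\times256$ image, so $\tau=9/64>0.14$ and the original conditions cannot be met. Theorem 2 applies to this mask whenever $\mu\varepsilon_0/n\ge2\tau\beta_1$. For $\beta_1=10^{-4}$, this threshold is below $3\times10^{-5}$.

**The index $K$ and the true minimum can differ.** Take DDIM with $n=1$, $A=1$, $\mu=1/2$, $N\ge4$ and $\sigma_i^2=3^i/100$. By Lemma 1,

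$$
\bar\varepsilon_{0,r}=3^{-N'}\varepsilon_0+0.02.
$$

As $\varepsilon_0$ falls from $0.2$ to $0.1$, the index $K$ falls from $3$ to $2$. The least successful index rises from $1$ to $2$, because the target $\mu\varepsilon_0$ has also fallen. So for DDIM with $\sigma_0>0$, monotonicity holds for the index that [1] tracks, but it is false for the true minimum.

## 5. Discussion

The algorithm, assumption (1), the contraction bound and the shortcut path theorem are due to Chung, Sim and Ye [1]. Theirs is the only earlier proof we know. Starting from a noised image was proposed before that in SDEdit [5].

Our ingredients are familiar. The map $(x+b_i^2s_\theta)/a_i$ is Tweedie's denoiser [2, 9], and it is standard that the mean of the last DDPM step is the denoised estimate [3]. The rescaling form of DDIM for a single data point is built into its construction [11] and is explained in the tutorial of Nakkiran et al. [7]. Mo, Zhou and Dasgupta [6] study exact reversal with a known clean image, where the terminal step carries no noise. Our contribution is the observation that these facts replace the whole contraction analysis of CCDF.

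Related work addresses other settings. Shtanchaev et al. [10] bound the Wasserstein error of a warm start under a Lipschitz assumption on the reverse kernels. Leong and Traonmilin [4] prove recovery bounds for a deterministic iteration with low-dimensional priors. Both propagate errors through the iteration.

### 5.1 Limitations

The proof is short because (1) is strong: it is the exact score of a prior concentrated at one image. Under this assumption, the final DDPM or SMLD error does not depend on the initialization at all. The theorem therefore does not, by itself, explain the benefit of good initialization observed with trained networks in [1].

The shortcut bound does survive without a constant last step. Supplementary Section D proves it from Lipschitz bounds alone, at the price of restoring (7). We make no claim that trained networks satisfy those bounds.

## 6. Conclusion

Under the score assumption of CCDF, the last step determines the error of the stochastic samplers, and a telescoping product controls the deterministic one. The contraction bound and the shortcut path theorem then follow by direct comparison. The same calculation shows exactly when DDPM and SMLD admit a shortcut.

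## References

[1] H. Chung, B. Sim, and J. C. Ye. Come-Closer-Diffuse-Faster: Accelerating conditional diffusion models for inverse problems through stochastic contraction. In *CVPR*, 2022. arXiv:2112.05146.

[2] B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106:1602–1614, 2011.

[3] J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. In *NeurIPS*, 2020.

[4] O. Leong and Y. Traonmilin. A recovery theory for diffusion priors: Deterministic analysis of the implicit prior algorithm. arXiv:2509.20511, 2025.

[5] C. Meng et al. SDEdit: Image synthesis and editing with stochastic differential equations. arXiv:2108.01073, 2021.

[6] Y. Mo, W. Zhou, and S. Dasgupta. A theoretical perspective on denoising diffusion probabilistic models: The denoising process as an exact reverse-time diffusion. arXiv:2611.39256, 2026.

[7] P. Nakkiran, A. Bradley, H. Zhou, and M. Advani. Step-by-step diffusion: An elementary tutorial. arXiv:2406.08929, 2024.

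[8] Q.-C. Pham. Analysis of discrete and hybrid stochastic systems by nonlinear contraction theory. In *ICARCV*, 2008. arXiv:0804.0934.

[9] H. Robbins. An empirical Bayes approach to statistics. In *Third Berkeley Symposium on Mathematical Statistics and Probability*, 1956.

[10] A. Shtanchaev, A. Ilina, Y. Janati, A. Asadulaev, M. Takáč, and E. Moulines. Sparse scheduled diffusion guidance for inverse problems. arXiv:2603.07860, 2026.

[11] J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. In *ICLR*, 2021.

[12] Y. Song and S. Ermon. Generative modeling by estimating gradients of the data distribution. In *NeurIPS*, 2019.

[13] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. In *ICLR*, 2021.

# Supplementary Material

## A. Mathematical Preliminaries

Let $z,\tilde z$ be independent standard Gaussians, let $v$ be a square-integrable vector independent of the pair, and let $M$ be a fixed matrix. Expanding the square gives

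$$
\mathbb E\|v+M(z-\tilde z)\|^2=\mathbb E\|v\|^2+2\operatorname{Tr}(M^TM). \tag{8}
$$

In particular, $\bar\varepsilon_{N'}=a_{N'}^2\varepsilon_0+2nb_{N'}^2$.

**Proof of Lemma 1.** For DDPM, $a_1=\sqrt{\alpha_1}$ and $b_1^2=\beta_1$. For SMLD, $a_1=1$ and $b_1^2=\sigma_1^2-\sigma_0^2$. In both cases, Table 1 and (1) give

$$
f(x,1)=\frac{x+b_1^2s_\theta(x,1)}{a_1}=u\qquad\text{for every }x.
$$

Hence $d_0=g_1A(z_1-\tilde z_1)$, and (8) gives (3).

For DDIM, Table 1 and (1) give $f(x,i)=u+\frac{\sigma_{i-1}}{\sigma_i}(x-u)$. Hence $d_{i-1}=\frac{\sigma_{i-1}}{\sigma_i}Ad_i$, and

$$
d_0=\frac{\sigma_0}{\sigma_{N'}}A^{N'}d_{N'}.
$$

Since $A$ is non-expansive, (4) follows, with equality if $A=I$. ∎

## B. Proof of Theorem 1

In each case $0\le\lambda<1$, so both terms on the right of (5) are nonnegative.

**DDPM and SMLD.** Since $ng_1^2\le C$, equation (3) gives $\bar\varepsilon_{0,r}\le2C\tau$. This is at most the first term.

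**DDIM.** Since $\sigma_0/\sigma_{N'}=\prod_{i=1}^{N'}\sigma_{i-1}/\sigma_i\le\lambda^{N'}$, the bound (4) is at most the second term. ∎

## C. Proof of Theorem 2

For an admissible $N'$, Lemma 1 and (6) give

$$
\begin{aligned}
\text{DDPM:}\quad&\bar\varepsilon_{0,r}=2n\tau\beta_1\le2n\tau N'\beta_{N'}\le\mu\varepsilon_0,\\
\text{SMLD:}\quad&\bar\varepsilon_{0,r}=2n\tau(\sigma_1^2-\sigma_0^2)\le2n\sigma_{N'}^2\le\mu\varepsilon_0,\\
\text{DDIM:}\quad&\bar\varepsilon_{0,r}\le\sigma_0^2\big(\varepsilon_0/\sigma_{N'}^2+2n\big)\le4n\sigma_0^2\le\mu\varepsilon_0.
\end{aligned}
$$

This proves part 1.

For part 2, decrease $\varepsilon_0$ in (6). For DDPM and SMLD, the admissible set can only shrink, so its maximum cannot increase. For DDIM, as long as the set stays nonempty it can only grow, so its minimum cannot increase.

In the cases of part 3, Lemma 1 gives $\bar\varepsilon_{0,r}=2n\tau g_1^2$ for every $N'\ge1$, both sides being zero for DDIM. The claim follows. ∎

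## D. Relaxing the Assumption

This section is not needed for Theorems 1 and 2. Section C of [1] works with upper bounds on the contraction factors, listed as $L_i$ in Table 2. We show that these bounds alone also allow one short argument for all three samplers. This covers nonlinear drifts, and SMLD with $b_i=\sigma_i$ in (1).

| | $L_i$ | $v_i$ |
|---|---|---|
| DDPM | $\sqrt{\alpha_i}$ | $\tau$ |
| SMLD, with $\sigma_0,\dots,\sigma_{N+1}$ geometric | $\sigma_{i-1}^2/\sigma_i^2$ | $\sigma_{i+1}^2$ |
| DDIM | $\sigma_{i-1}/\sigma_i$ | $\sigma_i^2$ |

**Table 2.** Lipschitz bounds and comparison variances.

**Proposition D.1.** *In place of (1), assume that each $f(\cdot,i)$ is $L_i$-Lipschitz. If $N'=k$ satisfies (6) and (7), then $\bar\varepsilon_{0,r}\le\mu\varepsilon_0$.*

**Proof.** Put $e_i=\mathbb E\|d_i\|^2$. By (2) and (8),

$$
e_{i-1}\le L_i^2e_i+2n\tau g_i^2.
$$

Pham [8] solves such a recursion by subtracting a constant. We subtract $2nv_i$ instead. Every row of Table 2 satisfies $L_i^2v_i+\tau g_i^2\le v_{i-1}$; for SMLD, this uses $L_i^2\sigma_{i+1}^2=\sigma_{i-1}^2$. Hence $e_{i-1}-2nv_{i-1}\le L_i^2(e_i-2nv_i)$, and so

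$$
e_0\le2nv_0+P\,(e_k-2nv_k),\qquad P=\prod_{i=1}^kL_i^2. \tag{9}
$$

**DDPM.** Here $e_k\le2n$ and $1-P\le\sum_{i=1}^k\beta_i\le k\beta_k$. Linearity gives $\sum_{i=1}^k\beta_i\ge k\beta_k/2$, so $P\le e^{-k\beta_k/2}\le\mu\varepsilon_0/(4n)$. Thus (9) yields

$$
e_0\le2n\tau(1-P)+2nP\le\tfrac12\mu\varepsilon_0+\tfrac12\mu\varepsilon_0.
$$

**SMLD.** Here $e_k-2nv_k\le\varepsilon_0$ and $P=(\sigma_0/\sigma_k)^4\le\mu/4$. Thus $e_0\le2n\sigma_1^2+\mu\varepsilon_0/4\le\mu\varepsilon_0$.

**DDIM.** Here (9) reads $e_0\le2n\sigma_0^2+\sigma_0^2\varepsilon_0/\sigma_k^2$, which is at most $4n\sigma_0^2\le\mu\varepsilon_0$. ∎
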